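\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\renewcommand{\i}{{\mathrm{i}}}
\renewcommand{\d}{{\mathrm{d}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\law}{\ \stackrel{\mathrm{law}}{=}\ }
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Pf}{Pf}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Haar unitary matrices and Wishart matrices]{Haar unitary matrices, duplication formulae for Wishart matrices, and generalized gamma convolutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Nikeghbali and Yor expressed the Keating--Snaith moment formula as an identity in law between $|\det(I-U)|$, for $U$ a Haar unitary matrix, and three products of gamma variables. We show that this is the determinant of a matrix identity: if $G,G_1,G_2$ are complex Ginibre matrices and all four matrices are independent, then the singular values of $G_1(I-U)G_2$ are distributed exactly as the eigenvalues of $GG^*$. The identity persists when deterministic factors are inserted. It splits the square of a complex Wishart matrix into two Wishart factors and a bounded one. We determine the real parameters for which such a splitting exists, except in a circular segment of the parameter plane, and find a region which is independent of the dimension. The main tool is a Schur positivity theorem, which attaches a unitarily invariant random matrix of every size to every generalized gamma convolution.
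\end{abstract}
\maketitle

\section{Introduction, background and main results}

Let $U$ be a Haar distributed unitary matrix of size $N$, and let
$$Z_N=\det(I-U).$$
The moments of $|Z_N|$ were computed by Keating and Snaith \cite{KS}. Their asymptotics bring the Barnes G-function into the moments conjecture for the Riemann zeta function. Nikeghbali and Yor derived these asymptotics from the following form of the Keating--Snaith formula (see \cite{BHNY} for a probabilistic proof). Throughout, $\gamma_a$ and $\beta_{a,b}$ denote gamma and beta variables, with $\beta_{a,0}=1$. Distinct random objects on the same side of an identity in law are independent.

\begin{prop}[Nikeghbali--Yor {\cite[Theorem 1.3]{NY}}]
For every $N\geq1$,
\begin{equation}\label{NY}
\prod_{j=1}^N\gamma_j\law|Z_N|\prod_{j=1}^N\sqrt{\gamma_j\gamma'_j}.
\end{equation}
\end{prop}

Every term of (\ref{NY}) is a determinant. Indeed, let $G$ be a Ginibre matrix of size $N$, that is, a matrix of independent standard complex Gaussian variables. Then $\det(GG^*)$ has the law of $\prod_{j\leq N}\gamma_j$, so that (\ref{NY}) reads
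$$\det(GG^*)\law\left|\det\big(G_1(I-U)G_2\big)\right|.$$
This suggests two questions:
\begin{itemize}
\item does (\ref{NY}) come from an identity in law between the matrices themselves?
\item the factorization $\gamma_j\law\xi_j\sqrt{\gamma_j\gamma_j'}$, obtained in \cite{NY} from the duplication formula, has analogues with real parameters; which of them hold for Wishart matrices?
\end{itemize}
The answer to the first question is yes, and one may even insert arbitrary deterministic factors. We write $\sigma(C)$ for the decreasing sequence of singular values of a matrix $C$.

\begin{thm}\label{main}
Let $G,G_1,G_2$ be Ginibre matrices and $U$ a Haar unitary matrix, all independent and of size $N$. For all deterministic complex $N\times N$ matrices $A$ and $B$,
\begin{equation}\label{AB}
\sigma\big(A\,GG^*B\big)\law\sigma\big(G_1\,A(I-U)B\,G_2\big).
\end{equation}
In particular, the singular values of $G_1(I-U)G_2$ are jointly distributed as the eigenvalues of $GG^*$.
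\end{thm}

Thus the singular values of $G_1(I-U)G_2$, without being squared, form the Laguerre unitary ensemble. For instance, their sum is a $\gamma_{N^2}$ variable, and the smallest one is exponential with mean $1/N$.

Two earlier results are close to the case $A=B=I$. Osipov, Sommers and \.Zyczkowski \cite{OSZ} showed that $(I+U)G$, with a single Ginibre factor, generates the Bures ensemble, which is a Pfaffian process \cite{FoK}. With two Ginibre factors, M\l otkowski, Nowak, Penson and \.Zyczkowski \cite[(32)]{MNPZ} give the limiting density of the squared singular values as $N\to\infty$. Up to a dilation, it is the image of the Marchenko--Pastur law under $x\mapsto x^2$. We know of no earlier statement of (\ref{AB}) at finite $N$, even for $A=B=I$.

The other results need some notation. We call a random positive definite Hermitian $N\times N$ matrix $X$ \emph{invariant} if its law is preserved by unitary conjugation. Its $j$th \emph{pivot} $d_j(X)$ is the ratio of its leading principal minors of orders $j$ and $j-1$, and its Mellin transform is
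$$\M_X(s)=\E\Big[\prod_{j=1}^Nd_j(X)^{s_j}\Big]\in(0,\infty],\qquad s\in\R^N.$$
For independent invariant matrices, $X\boxtimes X'=X^{1/2}X'X^{1/2}$ is again invariant, and $X\boxtimes X'\boxtimes X''$ means $X\boxtimes(X'\boxtimes X'')$. For $a>0$, the Wishart matrix $W_a$ has density proportional to $\det(W)^{a-1}e^{-\tr W}$ on the positive definite Hermitian matrices. It reduces to $\gamma_a$ when $N=1$. When $a$ is an integer, it is the Gram matrix of $N$ independent standard Gaussian vectors of $\mathbb{C}^{N+a-1}$. Finally, given $a>0$ and a positive function $m$ on $(0,\infty)$, we set
\begin{equation}\label{defF}
\tau_j=N-j+\frac a2,\qquad F_m(t)=\prod_{j=1}^Nm(t_j)\prod_{i<j}\frac1{t_i+t_j},
\end{equation}
and for $p,q\geq0$,
$$m_{p,q}(t)=\frac{\Gamma(t)\,\Gamma(t+\frac12)}{\Gamma(t+\frac p2)\,\Gamma(t+\frac q2)}.$$

\begin{thm}\label{minors}
Let $a\geq1$ be an integer, let $T$ be the upper left $N\times N$ corner of a Haar unitary matrix of size $N+a-1$, and let $X=(I-T)(I-T)^*$. Then:
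\begin{enumerate}
\item $W_a^2\law W_a\boxtimes X\boxtimes W'_a$;
\item for $s\in\R_+^N$,
\begin{equation}\label{multiKS}
\M_X(s)=4^{s_1+\dots+s_N}\,\frac{F_{m_{a,a}}(\tau+s)}{F_{m_{a,a}}(\tau)};
\end{equation}
\item with $\xi_{ij}=\xi_{ji}$, $i<j$, independent variables distributed as $\beta_{\tau_i+\tau_j,1}$,
$$\big(d_j(X)\big)_{j\leq N}\law\Big(4\,\beta_{\tau_j,\frac a2}\,\beta_{\tau_j+\frac12,\frac{a-1}2}\prod_{i\neq j}\xi_{ij}\Big)_{j\leq N}.$$
\end{enumerate}
\end{thm}

When the $s_j$ are equal, (\ref{multiKS}) gives the known moments of $|\det(I-T)|$ (see \cite{KS} for $a=1$, and \cite{SSD}). When $a=1$, the Cayley transform turns it into a case of the Gindikin--Karpelevich formula \cite[Chapter IV]{Hel} for the group $U(N,N)$.

We now turn to the second question. For non-integer $a$ there is no unitary matrix to truncate. One also expects obstructions, since the parameter ranges of the matrix gamma and beta laws have gaps, the Gindikin--Wallach gaps, which spread as $N$ grows \cite{FK,RV}. The region found in the next theorem has no such gaps.

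\begin{thm}\label{real}
Let $a,b,c>0$, put $p=2b-a$ and $q=2c-a$, and consider the equation
\begin{equation}\label{dup}
W_a^2\law W_b\boxtimes X\boxtimes W_c,
\end{equation}
in which the unknown is an invariant matrix $X$ of size $N$.
\begin{enumerate}
\item If $p,q\geq0$ and $p^2+q^2\geq1$, then (\ref{dup}) has a solution for every $N$. It is unique in law, and $X\leq4I$.
\item If (\ref{dup}) has a solution, then $p,q\geq0$ and $p+q\geq1$. If moreover $N\geq2$ and $pq>0$, then $p+q>1$.
\end{enumerate}
In particular, if $\max(b,c)\geq(a+1)/2$, then, for any $N$, (\ref{dup}) has a solution if and only if $\min(b,c)\geq a/2$.
\end{thm}

The case $(p,q)=(0,1)$ is a matrix form of Legendre's duplication formula. The case $a=b=c$ shows that a factorization as in Theorem \ref{minors}(1) exists for all real $a\geq1/\sqrt2$. For $N\geq2$, the theorem leaves undecided the circular segment $\{p+q>1,\ p^2+q^2<1\}$, and we do not settle it here.

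The positivity behind Theorem \ref{real} is not special to ratios of gamma functions. Recall that a generalized gamma convolution (GGC) is a nonnegative infinitely divisible variable with L\'evy density $x^{-1}\int e^{-x\xi}\mu(\d\xi)$, for some positive measure $\mu$. This density is completely monotone, which is the property defining the larger class of Bondesson \cite{Bon}.

\begin{thm}\label{ggc}
Let $Y\geq0$ be infinitely divisible with a completely monotone L\'evy density, for example a GGC variable, and let $m(t)=\E[e^{-tY}]$. For every $N\geq1$ and $a>0$ there is an invariant matrix $X\leq I$ of size $N$, unique in law, such that
\begin{equation}\label{ggcmellin}
\M_X(s)=\frac{F_m(\tau+s)}{F_m(\tau)},\qquad s\in\R_+^N.
\end{equation}
In other words,
\begin{equation}\label{ggcpivots}
\big(-\log d_j(X)\big)_{j\leq N}\law\Big(Y_j+\sum_{i\neq j}\frac{\mathbf e_{ij}}{\tau_i+\tau_j}\Big)_{j\leq N},
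\end{equation}
where $Y_j$ has law $e^{-\tau_jy}\,\mathbb P(Y\in\d y)/m(\tau_j)$, the $\mathbf e_{ij}=\mathbf e_{ji}$, $i<j$, are standard exponential variables, and all these variables are independent.
\end{thm}

The exponential terms in (\ref{ggcpivots}) are essential. Without them, one is in the setting of the P\'olya ensembles of F\"orster, Kieburg and K\"osters \cite[Theorem 2.9]{FKK}. There, under regularity assumptions, the matrix exists only if the density of $Y$ is a P\'olya frequency function of order $N$. For a gamma variable, this holds at all orders only when the parameter is an integer.

The proofs are arranged in two sections:
\begin{itemize}
\item Section 2 derives Theorem \ref{main} from Plancherel's theorem, computes the Mellin transform of $W_a^2$, and deduces Theorem \ref{minors};
\item Section 3 establishes a Schur positivity result (Proposition \ref{schurpos}), from which we obtain Theorem \ref{ggc} and the first part of Theorem \ref{real}. It ends with the necessary conditions.
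\end{itemize}

\section{Proofs of Theorems \ref{main} and \ref{minors} and the square of a Wishart matrix}

\subsection{Some facts about invariant matrices}
Let $\Delta(x)=\prod_{i<j}(x_i-x_j)$, and let $S_\lambda$ be the Schur polynomial of a partition $\lambda$ (see \cite{Mac}). For a matrix $X$, $S_\lambda(X)$ is its value at the eigenvalues of $X$. We shall use three classical facts (see \cite{FK,Hel,KK}).

The first is the Gelfand--Naimark formula. If $X$ is invariant with deterministic eigenvalues $x_1,\dots,x_N$, and $\ell_j=s_j+N-j$, then
\begin{equation}\label{GN}
\M_X(s)=\Big(\prod_{j=1}^{N-1}j!\Big)\frac{\det[x_i^{\ell_j}]}{\Delta(x)\Delta(\ell)},
\end{equation}
the quotient being extended by continuity. In particular, for any invariant $X$ and any partition $\lambda$ with at most $N$ parts,
\begin{equation}\label{schurmom}
\M_X(\lambda)=\E[S_\lambda(X)]/S_\lambda(I).
\end{equation}

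The second is the multiplication rule
\begin{equation}\label{mult}
\M_{X\boxtimes X'}(s)=\M_X(s)\M_{X'}(s),\qquad s\in\R^N.
\end{equation}
Indeed, if $X=LL^*$ with $L$ lower triangular, then $X\boxtimes X'$ has the law of $LX'L^*$, whose pivots are $d_j(X)d_j(X')$.

The third is Bartlett's decomposition: the pivots of $W_b$ are independent, and
\begin{equation}\label{bartlett}
d_j(W_b)\law\gamma_{b+N-j}.
\end{equation}

We also need a uniqueness statement.

\begin{lem}\label{unique}
Let $X,X'$ be random positive semidefinite matrices of size $N$ with $\E[S_\lambda(X)]=\E[S_\lambda(X')]$ for all $\lambda$. If $\E[\exp(\varepsilon\|X\|^{1/2})]<\infty$ for some $\varepsilon>0$, then their spectra have the same law. If both are also invariant, then $X\law X'$.
\end{lem}

\begin{proof}
Take the square roots of the eigenvalues, arrange them in uniformly random order, and give them independent symmetric signs. Each mixed moment of the resulting vector is either zero or the expectation of a symmetric polynomial in the eigenvalues. The vectors built from $X$ and $X'$ therefore have the same moments. The first has a finite moment generating function near the origin, so they have the same law. Lastly, the law of an invariant matrix is determined by that of its spectrum.
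\end{proof}

\subsection{Proof of Theorem \ref{main}}
We apply the Laplace transform on the cone of positive matrices, and then the Cayley transform. This is the standard passage from $L^2$ of a symmetric cone to a Hardy space, as in Faraut and Kor\'anyi \cite{FK}. The Cayley transform is also the tool of \cite{OSZ}.

Fix a partition $\lambda$ with at most $N$ parts, and let $\pi$ be the corresponding irreducible polynomial representation of $GL_N(\mathbb C)$, realized inside a tensor power of $\mathbb C^N$. Then $\pi(C)$ is defined for every $N\times N$ matrix $C$, it is multiplicative in $C$, and $\pi(C^*)=\pi(C)^*$. Its Hilbert--Schmidt norm satisfies
$$\|\pi(C)\|_2^2=S_\lambda(CC^*).$$
Both $GG^*$ and $G^*G$ are distributed as $W_1$. By Schur's lemma, $\E[\pi(W_1)]=\kappa\,\mathrm{Id}$ for some $\kappa>0$. Hence, for deterministic $C$,
\begin{equation}\label{twoG}
\E\|\pi(G_1CG_2)\|_2^2=\E\tr\big[\pi(G_1^*G_1)\pi(C)\pi(G_2G_2^*)\pi(C)^*\big]=\kappa^2\|\pi(C)\|_2^2.
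\end{equation}

Normalize Lebesgue measure on Hermitian matrices by $\int_{W>0}e^{-\tr W}\d W=1$. For positive definite $Z$, the substitution $W\mapsto Z^{-1/2}WZ^{-1/2}$ has Jacobian $\det(Z)^{-N}$ and gives
\begin{equation}\label{laplace}
\int_{W>0}\pi(W)e^{-\tr(ZW)}\,\d W=\kappa\det(Z)^{-N}\pi(Z^{-1}).
\end{equation}
Both sides are holomorphic on the tube $\{Z+Z^*>0\}$, so (\ref{laplace}) holds there too. Take $Z=(I+\i H)/2$ with $H$ Hermitian. Then
$$Z^{-1}=I-U_H,\qquad U_H=(\i H-I)(\i H+I)^{-1}.$$
Thus the function $f(W)=\pi(AWB)e^{-\tr W/2}\mathbf 1_{W>0}$, which belongs to $L^1\cap L^2$, has Fourier transform
$$\int f(W)e^{-\i\tr(HW)/2}\,\d W=2^{N^2}\kappa\det(I+\i H)^{-N}\pi\big(A(I-U_H)B\big).$$
By Plancherel's theorem, there is a constant $C_N$, depending only on $N$, such that
$$\E\|\pi(AGG^*B)\|_2^2=C_N\,\kappa^2\int\big\|\pi\big(A(I-U_H)B\big)\big\|_2^2\,\frac{\d H}{\det(I+H^2)^N}.$$
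The empty partition shows that $C_N\det(I+H^2)^{-N}\d H$ is a probability measure. By Hua's formula \cite{Hua} (see also \cite[Appendix A]{OSZ}), its image under $H\mapsto U_H$ is the Haar measure. Together with (\ref{twoG}), this yields
$$\E\|\pi(AGG^*B)\|_2^2=\kappa^2\,\E\big\|\pi\big(A(I-U)B\big)\big\|_2^2=\E\big\|\pi\big(G_1A(I-U)BG_2\big)\big\|_2^2.$$
So the squared singular values on the two sides of (\ref{AB}) give the same expectation to every Schur polynomial. Since $\|AGG^*B\|\leq\|A\|\,\|B\|\tr(GG^*)$, and $\tr(GG^*)$ is a gamma variable, Lemma \ref{unique} applies. \qed

\subsection{The Mellin transform of $W_a^2$}
The next computation rests on Schur's Pfaffian, which plays a similar role for the Bures ensemble \cite{FoK}.

\begin{prop}\label{square}
If $a>0$ and $t=\tau+s\in(0,\infty)^N$, then
$$\M_{W_a^2}(s)=\prod_{j=1}^N\frac{\Gamma(2t_j)}{\Gamma(2\tau_j)}\prod_{i<j}\frac{\tau_i+\tau_j}{t_i+t_j}.$$
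\end{prop}

\begin{proof}
The left side is a convex function of $s$, so it is enough to treat distinct $t_j$. The eigenvalues of $W_a$ have density proportional to $\Delta(x)^2\prod_j x_j^{a-1}e^{-x_j}$. Apply (\ref{GN}) to $x_1^2,\dots,x_N^2$ and expand the determinant. By antisymmetry its $N!$ terms contribute equally. Since $2\ell_j+a=2t_j$, we obtain
$$\M_{W_a^2}(s)=C\,\frac{\prod_j\Gamma(2t_j)}{\Delta(t)}\;\E\Big[\prod_{i<j}\frac{\gamma_{2t_i}-\gamma_{2t_j}}{\gamma_{2t_i}+\gamma_{2t_j}}\Big],$$
where the $N$ gamma variables are independent and $C$ does not depend on $s$. For even $N$, Schur's identity states that
$$\prod_{i<j}\frac{x_i-x_j}{x_i+x_j}=\Pf\Big[\frac{x_i-x_j}{x_i+x_j}\Big].$$
In each term of the Pfaffian, the factors involve disjoint pairs of variables, so the expectation may be taken entry by entry. As $\gamma_u/(\gamma_u+\gamma'_v)$ is a $\beta_{u,v}$ variable, the $(i,j)$ entry has mean $(t_i-t_j)/(t_i+t_j)$. By Schur's identity again, the expectation above equals $\Delta(t)\prod_{i<j}(t_i+t_j)^{-1}$. For odd $N$, argue in the same way after adjoining $x_{N+1}=t_{N+1}=0$. The constant $C$ is found by setting $s=0$.
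\end{proof}

Suppose now that (\ref{dup}) holds with $p,q\geq0$. By (\ref{bartlett}), $\M_{W_b}(s)$ is proportional to $\prod_j\Gamma(t_j+p/2)$, and similarly for $W_c$. Also $\Gamma(2t)$ is proportional to $4^t\Gamma(t)\Gamma(t+\frac12)$. Hence (\ref{mult}) and Proposition \ref{square} give
\begin{equation}\label{MX}
\M_X(s)=4^{s_1+\dots+s_N}\,\frac{F_{m_{p,q}}(\tau+s)}{F_{m_{p,q}}(\tau)},\qquad s\in\R_+^N.
\end{equation}
Conversely, if an invariant $X$ satisfies (\ref{MX}), then the two sides of (\ref{dup}) have the same Mellin transform on $\R_+^N$. By (\ref{schurmom}) and Lemma \ref{unique}, they have the same law.

\subsection{Proof of Theorem \ref{minors}}
Apply Theorem \ref{main} in size $N+a-1$, taking for $A$ and $B$ the projection on the first $N$ coordinates. On the left of (\ref{AB}), the $N$ largest squared singular values are the eigenvalues of $W_a^2$. On the right, they are the eigenvalues of
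$$W_a^{1/2}(I-T)W'_a(I-T)^*W_a^{1/2},$$
where $W_a$ is the Gram matrix of the first $N$ columns of $G_1$, and $W'_a$ is that of the first $N$ rows of $G_2$. In particular, $I-T$ is almost surely invertible. The law of $T$ is preserved by unitary conjugation, so $X$ is invariant.

Write $I-T=X^{1/2}V$ with $V$ unitary. Since $W'_a$ is invariant and independent of $(T,W_a)$, the matrix displayed above has the law of $W_a\boxtimes X\boxtimes W'_a$. Its spectrum is distributed as that of $W_a^2$, and both matrices are invariant, which proves (1).

Part (2) is (\ref{MX}) with $p=q=a$. The two bounded vectors in (3) have the same moments, by (2) and the formula for the moments of a beta variable. \qed

\begin{rem}
Take $a=1$ and multiply the pivots in (3). This gives
$$|Z_N|\law2^N\prod_{j=1}^N\sqrt{\beta_{j-\frac12,\frac12}}\;\prod_{1\leq i<j\leq N}\beta_{i+j-1,1}.$$
For fixed $j$, the product over $i$ has the law of $\beta_{j,j-1}$, and we recover the decomposition of $|Z_N|$ in \cite[Theorem 3.2]{BHNY}.
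\end{rem}

\section{Generalized gamma convolutions and real parameters}

\subsection{Admissible functions}
In this section $a>0$ is fixed, and $\tau$ is given by (\ref{defF}).

\begin{defn}
A continuous function $F:(0,\infty)^N\to(0,\infty)$ is \emph{admissible} if there is an invariant matrix $X\leq I$ such that $\M_X(s)=F(\tau+s)/F(\tau)$ for all $s\in\R_+^N$.
\end{defn}

By (\ref{schurmom}) and Lemma \ref{unique}, the law of $X$ is then unique.

\begin{lem}\label{closure}
The following hold:
\begin{enumerate}
\item if $0\leq y_1<\dots<y_N$, then $\det[e^{-y_it_j}]/\Delta(t)$ is admissible;
\item a finite linear combination of admissible functions, with positive coefficients, is admissible;
\item a pointwise limit of admissible functions is admissible, provided that it is continuous and positive.
\end{enumerate}
\end{lem}

\begin{proof}
Part (1) is (\ref{GN}) with $x_i=e^{-y_i}$, and (2) is obtained by mixing laws. In (3), let $F$ be the limit. The corresponding matrices lie in the compact set $\{0\leq X\leq I\}$. Along a subsequence, they converge in law to some $X$ whose law is preserved by unitary conjugation. For $\varepsilon>0$,
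$$\E[\det(X)^\varepsilon]=F(\tau_1+\varepsilon,\dots,\tau_N+\varepsilon)/F(\tau).$$
This tends to $1$ as $\varepsilon\to0$, so $X$ is almost surely invertible. On $\{0<X\leq I\}$ the pivots are continuous and at most $1$. Hence the Mellin transforms converge to $\M_X$ on $\R_+^N$.
\end{proof}

\subsection{A Schur positivity result}
The next proposition is the key step.

\begin{prop}\label{schurpos}
Let $h(x)=\exp(\sum_{k\geq1}g_kx^k)$, where the series has real coefficients and radius of convergence larger than $1$. Assume that
\begin{equation}\label{absmon}
|h(z)|^2=\sum_{k\geq0}w_k|1+z|^{2k}\quad\text{for }|z|=1,\qquad\text{with all }w_k\geq0.
\end{equation}
Then there are coefficients $\rho_\lambda\geq0$ such that, for $x\in[0,1)^N$,
\begin{equation}\label{littlewood}
\prod_{j=1}^Nh(x_j)\prod_{i<j}\frac1{1-x_ix_j}=\sum_\lambda\rho_\lambda S_\lambda(x).
\end{equation}
\end{prop}

\begin{rem}
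For $h=1$, (\ref{littlewood}) is an identity of Littlewood. The conclusion is also classical when $\prod_jh(x_j)$ is itself Schur positive, and it then leads to the Pfaffian Schur measures of \cite{BR,BoR}. The point here is that $\prod_jh(x_j)$ need not be Schur positive. For example, $h(x)=(1-\alpha x)^{-r}$ satisfies (\ref{absmon}) for $0<\alpha<1$ and every real $r>0$. In the proof, we realize $\rho_\lambda$ as a limit of weighted averages of a character over a compact group. Limits of this kind were studied by Bump and Diaconis \cite{BD} and by Dehaye \cite{Deh}; what we need is their sign.
\end{rem}

Let $V$ be Haar distributed on the compact symplectic group $USp(2n)$, with eigenvalues $e^{\pm\i\theta_1},\dots,e^{\pm\i\theta_n}$, where $\theta_r\in[0,\pi]$.

\begin{lem}\label{symp}
Let $w(\theta)$ be a polynomial in $2+2\cos\theta$ with nonnegative coefficients. For all $n\geq1$ and all partitions $\lambda$,
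$$\E\Big[S_\lambda(V)\prod_{r=1}^nw(\theta_r)\Big]\geq0.$$
\end{lem}

\begin{proof}
We may assume that $\lambda$ has at most $2n$ parts. For a continuous function $w$, define the antisymmetric matrix
$$K^w(j,k)=\frac2\pi\int_0^\pi\sin\big((k-j)\theta\big)\sin\theta\;w(\theta)\,\d\theta,\qquad j,k\in\mathbb Z.$$
For a set $J\subset\mathbb Z$ of even cardinality, let $\Pf_JK^w$ be the Pfaffian of the submatrix indexed by $J$ in increasing order, with $\Pf_\emptyset=1$. When $w=1$, the only nonzero entries above the diagonal are $K^1(j,j+1)=1$. Hence $\Pf_JK^1=1$ if $J$ is a disjoint union of pairs of consecutive integers, and $\Pf_JK^1=0$ otherwise.

We first show that
\begin{equation}\label{pf}
\E\Big[S_\lambda(V)\prod_{r=1}^nw(\theta_r)\Big]=\Pf_JK^w,\qquad J=\{\lambda_i+2n-i:\ 1\leq i\leq2n\}.
\end{equation}
The Weyl density of the angles is proportional to $\Delta(\cos\theta)^2\prod_r\sin^2\theta_r$. The Vandermonde determinant of the $2n$ eigenvalues is proportional to $\Delta(\cos\theta)^2\prod_r\sin\theta_r$. Writing $S_\lambda$ as a ratio of alternants, we see that the left side of (\ref{pf}) is, up to a factor depending only on $n$,
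$$\int_{[0,\pi]^n}\det\big[e^{-\i j\theta_r},\,e^{\i j\theta_r}\big]_{j\in J,\,r\leq n}\;\prod_{r=1}^nw(\theta_r)\sin\theta_r\,\d\theta_r.$$
De Bruijn's formula \cite{dB} states that
$$\int\det\big[f_j(\theta_r),\tilde f_j(\theta_r)\big]\prod_{r=1}^n\nu(\d\theta_r)=n!\,\Pf\Big[\int(f_j\tilde f_k-f_k\tilde f_j)\,\d\nu\Big].$$
This gives (\ref{pf}) up to a factor depending only on $n$. The case $w=1$, $\lambda=\emptyset$ shows that the factor is $1$.

Call $w$ \emph{good} if $\Pf_JK^w\geq0$ for all sets $J$ of even cardinality. The function $0$ is good. By Horner's scheme, it suffices to check that two operations preserve this property.

\emph{Multiplication by $2+2\cos\theta$.} If $\tilde w=(2+2\cos\theta)w$, then
$$K^{\tilde w}(j,k)=\sum_{\epsilon,\epsilon'\in\{0,1\}}K^w(j+\epsilon,k+\epsilon').$$
Let $J=\{j_1<\dots<j_{2n}\}$. By multilinearity of the Pfaffian,
$$\Pf_JK^{\tilde w}=\sum_{\epsilon\in\{0,1\}^{2n}}\Pf\big[K^w(j_\alpha+\epsilon_\alpha,\,j_{\alpha'}+\epsilon_{\alpha'})\big]_{\alpha,\alpha'\leq2n}.$$
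Each sequence $(j_\alpha+\epsilon_\alpha)_\alpha$ is nondecreasing. If it has a repetition, the corresponding term vanishes. Otherwise the term is nonnegative, because $w$ is good.

\emph{Addition of a constant $w_0\geq0$.} The expansion of the Pfaffian of a sum reads
$$\Pf_JK^{w+w_0}=\sum_{L\subset J,\ |L|\text{ even}}\operatorname{sgn}(L)\,w_0^{|L|/2}\,\Pf_LK^1\;\Pf_{J\setminus L}K^w,$$
where $\operatorname{sgn}(L)$ is the sign of the shuffle which brings $L$ to the front of $J$. Only unions of pairs of consecutive integers contribute. For these the shuffle moves blocks of length two, so $\operatorname{sgn}(L)=1$. Thus all the terms are nonnegative.
\end{proof}

\begin{proof}[Proof of Proposition \ref{schurpos}]
We have $|1+e^{\i\theta}|^2=2+2\cos\theta$, and $\det h(V)=\prod_r|h(e^{\i\theta_r})|^2>0$. The series (\ref{absmon}) converges at $z=1$, hence uniformly on the circle. So Lemma \ref{symp} gives $\E[S_\lambda(V)\det h(V)]\geq0$. By the Cauchy identity,
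$$Q_n(x):=\frac{\E\big[\det h(V)\prod_{j}\det(I-x_jV)^{-1}\big]}{\E[\det h(V)]}=\sum_\lambda\frac{\E[S_\lambda(V)\det h(V)]}{\E[\det h(V)]}\,S_\lambda(x)$$
in the open unit polydisc, and this expansion has nonnegative coefficients.

We now use Johansson's strong Szeg\H o theorem for the symplectic group \cite{Joh}: for any real sequence $(u_k)$ which decays exponentially,
$$\lim_{n\to\infty}\E\Big[\exp\Big(\sum_{k\geq1}u_k\tr V^k\Big)\Big]=\exp\Big(\frac12\sum_{k\geq1}ku_k^2-\sum_{k\geq1}u_{2k}\Big).$$
Let $x\in[0,1)^N$ and $P_k=\sum_jx_j^k$. Taking $u_k=g_k+P_k/k$ in the numerator of $Q_n$ and $u_k=g_k$ in the denominator, we get
$$\lim_{n\to\infty}Q_n(x)=\exp\Big(\sum_{k\geq1}g_kP_k+\sum_{k\geq1}\frac{P_k^2-P_{2k}}{2k}\Big),$$
which is the left side of (\ref{littlewood}). The $Q_n$ have nonnegative Taylor coefficients, so this convergence makes them uniformly bounded on compact subsets of the polydisc. By Vitali's theorem they converge locally uniformly there. Their Schur coefficients therefore converge, and the limits $\rho_\lambda$ are nonnegative.
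\end{proof}

\subsection{Proof of Theorem \ref{ggc}}
We take a scaling limit in (\ref{littlewood}). With a view to Theorem \ref{real}, we allow certain signed measures.

\begin{prop}\label{signed}
Let $\phi$ be a finite signed measure with compact support in $(0,\infty)$, such that
\begin{equation}\label{H}
\int_{(0,y]}u\,\phi(\d u)\geq0\qquad\text{for all }y>0.
\end{equation}
Let $m(t)=\exp\big(\int(t+u)^{-1}\phi(\d u)\big)$. Then $F_m$ is admissible for every $N$.
\end{prop}

\begin{proof}
Choose $R$ so large that $\phi$ is supported in $(0,R)$, and set
$$h(x)=\frac1{m(R)}\,m\Big(R\,\frac{1-x}{1+x}\Big)=\frac1{m(R)}\exp\int\frac{(1+x)\,\phi(\d u)}{R+u-(R-u)x}.$$
Then $h(0)=1$, and $\log h$ is holomorphic in a disc of radius larger than $1$. For $|z|=1$ and $v=|1+z|^2\in[0,4]$,
$$\log|m(R)h(z)|^2=\int\frac{2uv\,\phi(\d u)}{4R^2-(R^2-u^2)v}=\frac2{R^2}\sum_{k\geq1}\Big(\frac v4\Big)^k\int\Big(1-\frac{u^2}{R^2}\Big)^{k-1}u\,\phi(\d u).$$
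The function $(1-u^2/R^2)^{k-1}$ is nonnegative and nonincreasing on $[0,R]$. By (\ref{H}) and an integration by parts, each of the last integrals is nonnegative. Exponentiating the series shows that $h$ satisfies (\ref{absmon}).

Put $x_j=e^{-2t_j/R}$ in (\ref{littlewood}), and multiply by $m(R)^N\prod_{i<j}(x_j-x_i)/(t_i-t_j)$. If $k_1(\lambda)<\dots<k_N(\lambda)$ denote the numbers $\lambda_i+N-i$ in increasing order, the result is
\begin{multline*}
\prod_{j=1}^Nm\Big(R\tanh\frac{t_j}R\Big)\prod_{i<j}\frac{\sinh((t_i-t_j)/R)}{(t_i-t_j)\sinh((t_i+t_j)/R)}\\
=m(R)^N\sum_\lambda\rho_\lambda\,\frac{\det[e^{-2k_i(\lambda)t_j/R}]}{\Delta(t)}.
\end{multline*}
The left side is continuous and positive, so it is admissible by Lemma \ref{closure}. It converges pointwise to $F_m$ as $R\to\infty$, and Lemma \ref{closure}(3) concludes the proof.
\end{proof}

Now let $Y$ be as in Theorem \ref{ggc}. By Bernstein's theorem, its L\'evy density is $\int e^{-ux}\phi(\d u)$ for a positive measure $\phi$ on $(0,\infty)$. If $\delta\geq0$ is its drift, then
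$$m(t)=\exp\Big(-\delta t+\int\Big(\frac1{t+u}-\frac1u\Big)\phi(\d u)\Big).$$
The drift amounts to multiplying $X$ by $e^{-\delta}$, so we may take $\delta=0$. The restriction of $\phi$ to $[1/n,n]$ satisfies (\ref{H}), and positive constant factors do not affect admissibility. Letting $n\to\infty$, we deduce from Proposition \ref{signed} and Lemma \ref{closure}(3) that $F_m$ is admissible. This is (\ref{ggcmellin}). The right side of (\ref{ggcmellin}) is the Laplace transform of the vector on the right of (\ref{ggcpivots}), which gives the second formulation. \qed

\subsection{Proof of Theorem \ref{real}}
\subsubsection{Reduction to admissibility}
Suppose that $X$ solves (\ref{dup}). By Proposition \ref{square}, $\M_{W_a^2}(0,\dots,0,r)$ is finite for $r>-a/2$. By (\ref{mult}) and (\ref{bartlett}), so are $\E[\gamma_b^r]$ and $\E[\gamma_c^r]$. Hence $b,c\geq a/2$, that is, $p,q\geq0$, and (\ref{MX}) holds.

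Take $s=(r,0,\dots,0)$ in (\ref{MX}). Since
\begin{equation}\label{asym}
m_{p,q}(t)\sim t^{(1-p-q)/2}\qquad(t\to\infty),
\end{equation}
the moments $\E[(X_{11}/4)^r]$ grow at most polynomially in $r$. So $X_{11}\leq4$ almost surely, and $X\leq4I$ by invariance. In view of the converse noted after (\ref{MX}), we have shown that (\ref{dup}) has a solution if and only if $p,q\geq0$ and $F_{m_{p,q}}$ is admissible. The solution is then unique in law and at most $4I$.

\subsubsection{The sufficient condition}
By symmetry, assume that $0\leq p\leq q$ and $p^2+q^2\geq1$. Then $p+q\geq1$ as well. Let $\varepsilon>0$ and $u_k=k+\varepsilon$. Gauss's product formula gives
$$m_{p,q}(t+\varepsilon)=\lim_{n\to\infty}n^{(1-p-q)/2}\prod_{k=0}^n\frac{(t+u_k+\frac p2)(t+u_k+\frac q2)}{(t+u_k)(t+u_k+\frac12)}.$$
The $k$th factor equals $\exp\int(t+u)^{-1}\phi_k(\d u)$, where $\phi_k$ has density
$$\mathbf 1_{[u_k,\,u_k+p/2)}+\mathbf 1_{[u_k+1/2,\,\infty)}-\mathbf 1_{[u_k+q/2,\,\infty)}.$$
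If $q\geq1$, this density is nonnegative. If $q<1$, its positive part lies to the left of its negative part. In that case $y\mapsto\int_{(0,y]}u\,\phi_k(\d u)$ first increases from $0$, and then decreases to
$$\frac{u_k(p+q-1)}2+\frac{p^2+q^2-1}8\geq0.$$
In both cases $\phi_k$ satisfies (\ref{H}), and so does $\phi_0+\dots+\phi_n$. Apply Proposition \ref{signed}, and then Lemma \ref{closure}(3) twice, letting $n\to\infty$ and then $\varepsilon\to0$. We find that $F_{m_{p,q}}$ is admissible for every $N$, which proves (1).

\subsubsection{The necessary conditions}
Write $m=m_{p,q}$. We first show that if $F_m$ is admissible in size $N\geq2$, then it is admissible in size $N-1$. Let $X\leq I$ be the corresponding matrix, and weight its law by $X_{11}^r$, with $r>0$. The Schur complement of the entry $X_{11}$ is then an invariant matrix of size $N-1$. It is at most $I$, and its pivots are $d_2(X),\dots,d_N(X)$. Moreover, $(\tau_2,\dots,\tau_N)$ is the vector $\tau$ of size $N-1$. Therefore
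$$(t_2,\dots,t_N)\mapsto\frac{r^{N-1}}{m(\tau_1+r)}F_m(\tau_1+r,t_2,\dots,t_N)$$
is admissible, and we let $r\to\infty$.

It thus suffices to consider sizes $1$ and $2$. In size $1$, admissibility forces $m$ to be bounded at infinity, and (\ref{asym}) gives $p+q\geq1$.

Suppose now that $N=2$, that $p,q>0$ with $p+q=1$, and that $F_m$ is admissible. Let $e^{-y_1},e^{-y_2}$, with $0\leq y_1\leq y_2$, be the eigenvalues of the corresponding matrix. Put
$$\Phi(t)=(t_1-t_2)F_m(t),\qquad D=(\partial_1-\partial_2)^2\partial_1\partial_2.$$
By (\ref{GN}), on the set $\{t_1>\tau_1,\ t_2>\tau_2\}$, the function $\Phi$ is a positive mixture of the functions
$$E_y(t)=e^{-y_1t_1-y_2t_2}-e^{-y_2t_1-y_1t_2},$$
where $E_y$ is to be read as $(t_1-t_2)e^{-y_1(t_1+t_2)}$ when $y_1=y_2$. In all cases $DE_y=(y_1-y_2)^2y_1y_2E_y$, and $E_y>0$ for $t_1>t_2$. We may differentiate under the expectation, because the Mellin transform of a matrix bounded by $I$ is holomorphic and bounded by $1$ when the exponents have positive real parts. Consequently,
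\begin{equation}\label{Dpos}
(D\Phi)(2r,r)\geq0\qquad\text{for all large }r.
\end{equation}

On the other hand, Stirling's series gives, uniformly in a sector around the positive axis,
$$\log m(t)=\frac{\alpha_1}t+\frac{\alpha_2}{t^2}+O(|t|^{-3}),\qquad\alpha_2=\frac{B_3(p/2)+B_3(q/2)}6,$$
where $\alpha_1$ is a constant and $B_3(x)=x(x-\frac12)(x-1)$. As $0<p,q<1$, we have $\alpha_2>0$. Uniformly for $t$ in a complex neighbourhood of $(2,1)$, it follows that
\begin{multline*}
\Phi(rt)=\frac{t_1-t_2}{t_1+t_2}+\frac{\alpha_1}r\Big(\frac1{t_2}-\frac1{t_1}\Big)+\frac{\alpha_1^2+2\alpha_2}{2r^2}\Big(\frac1{t_2^2}-\frac1{t_1^2}\Big)\\
-\frac{2\alpha_2}{r^2}\,\frac{t_1-t_2}{t_1t_2(t_1+t_2)}+O(r^{-3}).
\end{multline*}
By Cauchy's estimates, this expansion may be differentiated in $t$. The operator $D$ annihilates the first three terms. For the fourth, note that
$$\frac{t_1-t_2}{t_1t_2(t_1+t_2)}=\iint_{0<y_1<y_2}E_y(t)\,\d y_1\,\d y_2,$$
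so the image of this function under $D$ is strictly positive at $(2,1)$. Hence $r^6(D\Phi)(2r,r)$ tends to a negative limit. This contradicts (\ref{Dpos}), and (2) is proved. \qed

\begin{rem}
For $N=1$, the conditions $p,q\geq0$ and $p+q\geq1$ are also sufficient (compare Dufresne \cite{Duf}). Indeed, Gauss's summation theorem gives
$$m_{p,q}(t)=\sum_{k\geq0}\frac{(p/2)_k(q/2)_k}{k!}\,\frac{\Gamma(t+\frac12)}{\Gamma(t+k+\frac{p+q}2)},$$
which exhibits $X/4$ as a mixture of beta variables. So for $p+q=1$ and $pq>0$, the factorization (\ref{dup}) exists for gamma variables but fails for Wishart matrices of every size $N\geq2$.
\end{rem}

\end{document}
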